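# Instance-Dependent Sample Complexity for Turn-based Stochastic Game: The Price of Taking Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimax sense, a turn-based stochastic game (TBSG) is no harder to learn than a Markov decision process. We show that this fails instance by instance, and determine by how much. The task is to identify the exact Nash equilibrium from a generative model. The benchmark is the cost of verifying that equilibrium when it is known in advance. Let $K$ be the discounted number of turns in a play, so that $K=1$ for one player and $K=(1-\gamma)^{-1}$ for alternating players. Up to logarithmic factors and a term linear in the inverse gap, one algorithm finds the equilibrium of every game at $K^2$ times its verification cost. No algorithm can replace $K^2$ by anything smaller. The upper bound uses reward perturbation to decide where to sample. The lower bound uses feedback to build games whose equilibrium switches off the inputs that it does not need.

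## 1 Introduction

A turn-based stochastic game is the simplest model of reinforcement learning against an opponent. Each state belongs to one of two players, one maximizing the discounted reward and the other minimizing it. If one player owns every state, the game is a Markov decision process (MDP). A basic question is whether the second player makes learning harder.

In the worst case the answer is no. Let $m$ be the number of state-action pairs and $H=(1-\gamma)^{-1}$. Cui and Yang (2020) proved that a plug-in solver finds an $\epsilon$-equilibrium from $\widetilde O(mH^3/\epsilon^2)$ samples, which is the minimax rate for MDPs. They also showed that $\widetilde O(mH^3/\Delta_{\min}^2)$ samples recover the exact equilibrium when the suboptimality gap is $\Delta_{\min}$. The second bound charges every pair for the smallest gap and the largest variance. It leaves open what a given game really costs.

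The standard candidate for this cost is the characteristic time $T^*$. Every algorithm with error probability $\delta$ needs about $T^*\log(1/\delta)$ samples. For MDPs, Al Marjani and Proutiere (2021) showed that $T^*$ is the value of a nonconvex program, and attained an upper bound on it as $\delta\to0$. As a warm up, we show that an explicit convex program determines $T^*$ in every TBSG, up to logarithmic factors and an additive term $R=mH^3/\Delta_{\min}$. To the same accuracy, $T^*$ is the cost of verifying the equilibrium.

Our main result concerns the cost of finding it. The relevant parameter is the discounted number of turns $K\in[1,H]$. We give an algorithm that knows nothing about the transitions and, on every game with a unique equilibrium, uses
$$\widetilde O\big((T^*+R)\,(K^2+\log(1/\delta))\big)$$
samples in expectation (Theorem 2). We then prove a matching lower bound for all algorithms, over the whole range of $K$ (Theorem 3). In the hard games, $R/T^*$ can be made arbitrarily small. Thus an opponent can raise the price of not knowing the instance from polylogarithmic to $H^2$, and no further.

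Finding is known to be harder than verifying for specially designed set systems in combinatorial bandits (Chen et al., 2017). In a TBSG there is an obstacle to such a gap. The learner must output the action at every state, so the verifier already pays for every decision in the game, including those in parts that optimal play never visits. We overcome this by letting the equilibrium itself make most decisions insensitive to the unknown transitions. Doing so takes many turns, and the upper bound shows that the turns are necessary.

## 2 Preliminary

**Turn-based Stochastic Game.** A game $\mathcal G$ has finitely many states, a set $E$ of $m$ state-action pairs, known rewards $r\in[0,1]^E$, a discount factor $\gamma\in(0,1)$ and an unknown kernel $P$ with rows $P_e$. Put $\tau(s)=1$ at the maximizer's states and $\tau(s)=-1$ at the minimizer's states. For $e=(s,a)$, write $\tau_e=\tau(s)$. A player may move several times in a row.

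We identify a pure stationary strategy pair $\pi=(\mu,\nu)$ with the set of state-action pairs it selects. Let $V^\pi[x]$ be its discounted value under the reward vector $x\in\mathbb R^E$. For a function $u$ on states, define
$$(Du)_{(s,a)}=u(s)-\gamma P_{(s,a)}u,\qquad A^\pi x=x-DV^\pi[x].$$
Thus $A^\pi x$ is the advantage function of $\pi$. Writing $\|\cdot\|$ for the maximum norm, we have
$$V^\pi[Du]=u,\qquad A^\pi Du=0,\qquad \|A^\pi x\|\le 2H\|x\|,\qquad A^\pi x=x\ \text{ if $x$ vanishes on $\pi$}. \tag{1}$$

**Suboptimality Gap.** A *gap vector* is a nonnegative vector in $\mathbb R^E$ that vanishes on some strategy pair. The value $V^*$ is the unique function for which
$$\Delta:=\tau\,(DV^*-r)$$
is a gap vector (Shapley, 1953). The equilibria are the strategy pairs on which $\Delta$ vanishes. A game is *regular* if its equilibrium $\pi^*=(\mu^*,\nu^*)$ is unique and some state has at least two actions. Then $\Delta_{\min}:=\min_{e\notin\pi^*}\Delta_e$ lies in $(0,H]$.

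**Definition 1 (Certificate cost).** For a regular game, let $\sigma_f^2=\gamma^2\mathrm{Var}_{P_f}(V^*)$, and let $w^e$ be row $e$ of $A^{\pi^*}$. Define
$$C=\inf\Big\{\sum_f n_f:\ n_f>0,\ \ \sum_f\frac{(w^e_f\sigma_f)^2}{n_f}\le\Delta_e^2\ \text{ for all }e\notin\pi^*\Big\},\qquad R=\frac{mH^3}{\Delta_{\min}}.$$

The constraints ask that the first-order error in each gap be at most that gap. Note that $\|w^e\|_1\le2H$ and $R\ge mH^2$.

**Definition 2 (Number of turns).** Let $\kappa_e$ be the probability that the transition from $e$ changes the owner of the state. Put
$$K=1+\max_\pi\|V^\pi[\gamma\kappa]\|.$$

**Generative Model Oracle.** An algorithm adaptively draws samples from rows of $P$, stops after $N$ samples, and outputs a strategy pair. It is *$\delta$-correct* if, for every kernel, it outputs a non-equilibrium with probability at most $\delta$. Throughout, $\delta\le1/10$.

For a regular game, the *characteristic time* $T^*$ is the infimum of $\sum_e n_e$ over nonnegative $(n_e)$ such that
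$$\sum_e n_e\,\mathrm{KL}(P_e\|P'_e)\ge1$$
for every kernel $P'$ under which $\pi^*$ is not an equilibrium. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives, for every $\delta$-correct algorithm,
$$\mathbb E N\ge T^*\log\frac1{2.4\delta}. \tag{2}$$

**Notations.** Products and inequalities between vectors are entrywise. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. In our results, $\widetilde O$ hides a factor $O(\log^3(2R))$. For an integer $n\ge2$, put
$$L=\log(8mn),\qquad \eta=H^3L/n.$$

Our algorithm has the guess-and-verify form of Karnin (2016). Its subroutines are defined in Sections 4 and 5.

> **Algorithm 1.** For $j=1,2,\dots$, using fresh samples in every call:
> 1. Compute a gap vector $g=\mathrm{Find}(\lceil2^j/j\rceil)$, and choose $\pi$ on which $g$ vanishes.
> 2. Put $t_j=\lceil13\log(20j^2/\delta)\rceil$. If $2^j<2t_j$, go to the next stage.
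> 3. Run $\mathrm{Check}(g,\pi,\lfloor2^j/t_j\rfloor)$ $t_j$ times. If a majority accept, output $\pi$.

## 3 Technical Lemmas

The first lemma compares $C$ with the characteristic time and with the familiar gap-dependent rate. Its first part uses a local perturbation of the kernel, as in lower bounds for policy evaluation (Khamaru et al., 2021). All proofs are in the appendix.

**Lemma 1.** Every regular game satisfies $C\le8(T^*+R)$ and $C\le12H^3\sum_{e\notin\pi^*}\Delta_e^{-2}$.

Next we move the uncertainty from the transitions to the rewards. We use a reference value function, as in variance reduction (Sidford et al., 2018).

**Definition 3 (Pilot and surrogate).** A *pilot of size $n$* draws two independent batches of $n$ samples from every pair.

- $\bar V$ is the value of the empirical game of the first batch.
- $\widehat P$ is the empirical kernel of the second batch.
- $\widehat\sigma_e$ is the sample standard deviation of $\gamma\bar V$ in the second batch at $e$, with divisor $n-1$.

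The symbols $\widehat D,\widehat V^\pi,\widehat A^\pi,\widehat\kappa,\widehat K$ refer to $\widehat P$. The *surrogate game* has kernel $\widehat P$ and unknown reward
$$r^\circ=r+\gamma(P-\widehat P)V^*=\widehat DV^*-\tau\Delta .$$

The surrogate has exactly the same value, gaps and equilibria as $\mathcal G$.

**Lemma 2.** We have $\mathbb E\|\bar V-V^*\|+\mathbb E\|\widehat\sigma-\sigma\|\lesssim H^2\sqrt{L/n}$. If $n\ge H^2L$, then $\widehat K\le2K$ with probability at least $1-1/(4n)$.

An error in the rewards is harmless if it affects all strategies equally, or if it is small compared with the gaps. The following quantity measures what remains.

**Definition 4 (Spread).** For a gap vector $g$ and $\xi\in\mathbb R^E$, let
$$h^+=\max_\pi\widehat V^\pi[\xi-g],\qquad h^-=\min_\pi\widehat V^\pi[\xi+g],\qquad \Phi_g(\xi)=\max_s\,(h^+-h^-)(s).$$
Here $h^+$ and $h^-$ are optimal values of MDPs in which one agent controls all states.

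**Lemma 3.**

1. $\Phi_g$ is nonnegative, convex and $2H$-Lipschitz, and it is nonincreasing in $g$.
2. $\Phi_g(\xi+\widehat Du)=\Phi_g(\xi)$ for all $u$, and $\Phi_g(\xi)=0$ if $|\xi|\le g$.
3. If $g$ vanishes on $\pi$, then $|\widehat A^\pi\xi|\le g+\Phi_g(\xi)$.

## 4 Warm up: The Cost of Verification

After a pilot, an *allocation* is an integer vector $\mathbf N$ with $N_e\ge n$ and $\sum_eN_e\le2mn$. A *measurement* draws $N_e$ fresh samples from each pair $e$, forms their empirical kernel $\widetilde P$, and returns
$$\widetilde r=r+\gamma(\widetilde P-\widehat P)\bar V.$$

We can assess an allocation before using it, by perturbing each reward at random by the size of its error bar. For independent uniform signs $\omega_e$, put
$$\Psi_g(\mathbf N)=\mathbb E_\omega\,\Phi_g\Big(\big(\omega_e\widehat\sigma_e\sqrt{8L/N_e}\big)_e\Big).$$
The learner can compute this from the pilot. It is a version of the Gaussian-width design criterion of Katz-Samuels et al. (2020). The next two lemmas hold with one absolute constant $c_0$.

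**Lemma 4.** For every game there is a function $Z\ge0$ of the pilot, with $\mathbb EZ\le c_0\eta$, such that whenever $g$ and $\mathbf N$ are chosen before a measurement,
$$\mathbb E\big[\Phi_g(\widetilde r-r^\circ)\mid\text{past}\big]\le\Psi_g(\mathbf N)+Z.$$

**Lemma 5.** Let $\mathcal G$ be regular, $\lambda>0$ and $mn\ge16L^2(C+1)/\lambda^2$. There is a deterministic allocation $\mathbf N^*$ with $\mathbb E\,\Psi_{\lambda\Delta}(\mathbf N^*)\le c_0\eta$.

> **Check$(g,\pi,n)$.** Draw a pilot of size $n$. Choose $\mathbf N$ minimizing $\Psi_{g/8}$, and measure $\widetilde r$. Put $\beta=10\Psi_{g/8}(\mathbf N)+100c_0\eta$. Accept if $-\tau_e(\widehat A^\pi\widetilde r)_e>g_e/8+\beta$ for all $e\notin\pi$.

Below, $c_1$ is a sufficiently large absolute constant.

**Lemma 6.** Let $g$ be a gap vector that vanishes on $\pi$. If $\pi$ is not an equilibrium, Check accepts with probability at most $0.2$. If $\mathcal G$ is regular, $\Delta/4\le g\le2\Delta$ and $mn\ge c_1L^2(C+R)$, it accepts with probability at least $0.7$.

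**Theorem 1.** For every regular game $\mathcal G$, some $\delta$-correct algorithm has $\mathbb EN=\widetilde O\big((C+R)\log(1/\delta)\big)$ on $\mathcal G$. Moreover,
$$C/8-R\le T^*\le\widetilde O(C+R).$$

This algorithm is tailored to $\mathcal G$, because it takes the true gap vector as its guess.

## 5 Upper Bound for Finding the Equilibrium

### 5.1 Stability of the Gaps

Without knowing $\Delta$, we design each measurement from the gaps of the previous estimate. The design depends on these gaps only through their discounted sums along plays. An error of $\varepsilon$ in each gap could change such a sum by $H\varepsilon$. The key observation is that the errors telescope for as long as the same player keeps moving, so we pay once per turn.

**Lemma 7.** Let $g$ be the gap vector of the game with kernel $\widehat P$ and reward $r^\circ+\xi$, and let $\varepsilon=\Phi_{\Delta/2}(\xi)$. Then, for every $\pi$,
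$$|g-\Delta|\le\Delta/2+\varepsilon,\qquad\big|\widehat V^\pi[g-\Delta]\big|\le\tfrac12\widehat V^\pi[\Delta]+\widehat K\varepsilon. \tag{3}$$
Consequently, for $0<\lambda\le1/3$ and every $y\in\mathbb R^E$,
$$\Phi_{\Delta/2}(y)-2\lambda\widehat K\varepsilon\ \le\ \Phi_{\lambda g}(y)\ \le\ \Phi_{\lambda\Delta/2}(y)+2\lambda\widehat K\varepsilon. \tag{4}$$

### 5.2 Sample Complexity

With $\lambda=1/(8\widehat K)$, inequality (4) makes the error halve in each round. By Lemma 5, this choice costs a factor $K^2$ in samples.

> **Find$(n)$.** Draw a pilot of size $n$. Put $\lambda=1/(8\widehat K)$, and let $g_0$ be the gap vector of the game $(\widehat P,r)$. For $i=1,\dots,J=\lceil\log_2n\rceil$:
> 1. Choose an allocation minimizing $\Psi_{\lambda g_{i-1}}$, and measure $\widetilde r_i$.
> 2. Solve the game $(\widehat P,\widetilde r_i)$ with any planner, and let $g_i$ be its gap vector.
>
> Return $g_J$.

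**Lemma 8.** If $\mathcal G$ is regular and $mn\ge c_1L^2(K^2C+R)$, then $\Delta/4\le g_J\le2\Delta$ with probability at least $0.9$.

**Theorem 2.** Algorithm 1 is $\delta$-correct. On every regular game,
$$\mathbb EN=\widetilde O\big(K^2C+(C+R)\log(1/\delta)\big).$$
In particular, $\mathbb EN=\widetilde O\big((T^*+R)(K^2+\log(1/\delta))\big)$.

The algorithm needs no prior knowledge of $K$, the gaps or the variances.

## 6 Lower Bound

We first construct a search problem with short certificates that are hard to locate. We then turn it into a game in which only the certificate has to be sampled accurately.

### 6.1 Certificates That Identify Themselves

The search problem is modeled on the pointer function of Göös et al. (2015) and the cheat sheets of Aaronson et al. (2016). Its pointers are hidden by packed secret sharing (Franklin and Yung, 1992).

Let $k\ge64$ be a power of two and $\mathbb F$ the field with $4k$ elements. Fix distinct points $\alpha_1,\dots,\alpha_{3k}\in\mathbb F$. A *table* has $k$ columns. Each column contains

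- one *mark bit* for every element of $\mathbb F$, and
- $2k$ *shares* in $\mathbb F$, written in a basis over $\mathbb F_2$.

The shares are the values at $\alpha_1,\dots,\alpha_{2k}$ of a unique polynomial of degree less than $2k$. Its values at the other $k$ points form the *message* of the column.

For $i\in[k]$ and $z\in\mathbb F^k$, a table is *$(i,z)$-planted* if column $i$ has no mark and has message $z$, while every column $j\ne i$ has exactly one mark, at $z_j$. Its *certificate* consists of all of column $i$ and the $k-1$ marked bits.

Draw $i$ and $z$ uniformly, and then a uniform $(i,z)$-planted table. Let $M_0$ be its number of bits, which we write as signs. Replace each bit by a block of $q=\lceil\log_2(100M_0)\rceil$ signs, uniform subject to having that bit as their product. The result is a *planted string* $x\in\{\pm1\}^M$. Let $U(x)$ be the union of the blocks in the certificate. Then
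$$M\lesssim k^2\log^2k,\qquad|U(x)|\lesssim k\log^2k.$$

The certificate determines its own location, whatever is known about the other bits.

**Lemma 9.** There is a circuit of binary min and max gates, of size $k^{O(1)}$ and depth $O(\log k)$, whose inputs are the $2M$ literals $\pm x_v$ and whose outputs $o_v,\bar o_v$ have the following property. Let $x$ be planted. Give the literals of variables in $U(x)$ their true values, and give all other inputs arbitrary values in $[-1,1]$. Then $(o_v,\bar o_v)=(1,-1)$ for $v\in U(x)$, and $(o_v,\bar o_v)=(-1,1)$ otherwise.

Locating the certificate from samples is nevertheless expensive.

**Lemma 10.** Suppose a sample of coordinate $v$ is an independent sign with mean $\vartheta x_v$, where $0<\vartheta\le1/4$. On a random planted string, an adaptive algorithm with at most $k^2/(160\vartheta^2)$ samples finds $i$ with probability less than $0.3$.

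### 6.2 Feedback Technique

Fix $0<\theta\le1/2000$, and put $\vartheta=480\theta$ and $\ell=\lceil\sqrt k\rceil$. We first describe an undiscounted system. Each state $s$ takes the maximum or the minimum, according to its owner, of expressions
$$\rho_e+\sum_{s'}p_e(s')W(s'),$$
one for each pair $e=(s,a)$. The result is $W(s)$. States with a single action belong to the maximizer.

Two states $\oplus$ and $\ominus$ have the constant values $\pm1/(4\theta)$. For each literal $\chi$, with variable $v$ and true value $x_\chi$, we add the following states.

- **Coin.** The state $b_\chi$ has one action, which moves to $\oplus$ and $\ominus$ with probabilities $(1\pm\vartheta x_\chi)/2$. Thus $W(b_\chi)=120x_\chi$.

- **Chain.** There are states $s_0,\dots,s_\ell$, where $s_t$ belongs to the maximizer for even $t$ and to the minimizer for odd $t$. The action *continue* is worth $W(s_{t+1})$, or $W(b_\chi)/10$ if $t=\ell$. The action *exit* is worth
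$$\frac{t}{10\ell}W(b_\chi)+\begin{cases}\frac45W(\bar o_v)-6,&t\text{ even},\\[2pt] \frac45W(o_v)+6,&t\text{ odd}.\end{cases}$$

- **Clamp.** Two more states satisfy $W(s_{-1})=\min\{10,W(s_0)\}$ and $W(s_{-2})=\max\{-10,W(s_{-1})\}$.

Finally, each gate in Lemma 9 becomes a state that takes the minimum or maximum of its two inputs. The circuit reads literal $\chi$ from that literal's state $s_{-2}$.

Each chain is a switch controlled by the circuit. If $v\in U(x)$, both players continue and the coin reaches the circuit. Otherwise both players exit everywhere. Neighboring exits put almost the same weight on the coin, so every decision then has sensitivity at most $1/\ell$ to it. Verifying a switched-off coin therefore takes $\ell^2$ times fewer samples.

To obtain a discounted game, assign heights
$$h(\oplus)=h(\ominus)=1,\qquad h(b_\chi)=2,\qquad h(s_t)=\ell+3-t,$$
and give a gate at depth $d$ the height $\ell+5+d$. The largest height $\Lambda$ is $O(\sqrt k)$. Assume $H\ge11\Lambda$. For $e=(s,a)$, set
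$$r_e=\tfrac12+\theta\gamma^{h(s)}\rho_e,\qquad P_e(s')=\gamma^{h(s)-h(s')-1}p_e(s').$$
Send all remaining probability to an absorbing state $\bot$ with reward $1/2$.

The gates may have ties. Following Li et al. (2020) and Cui and Yang (2020), we remove them by adding a vector $\zeta\in[0,\theta/(2H)]^E$ to the rewards. Call the resulting game $\mathcal G_x$. Only its coin rows depend on $x$.

**Lemma 11.** For every such $\zeta$ and every planted $x$, $\mathcal G_x$ is a valid game with $K\le11\Lambda$. Each chain and clamp state has a unique optimal action, and the other action has gap at least $\theta$. A chain state continues exactly when its variable is in $U(x)$.

Moreover, some fixed $\zeta$ makes $\mathcal G_x$ regular, with $\Delta_{\min}\ge\theta/(400mH)$, for a set of planted strings of probability at least $0.99$.

Fix this $\zeta$, and let $\mathcal F$ be the family of games given by that set of strings.

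**Lemma 12.** Every game in $\mathcal F$ satisfies
$$\theta^{-2}\lesssim C\lesssim\theta^{-2}k\log^2k+m^3H^4.$$

**Theorem 3.** There is an absolute constant $c_2$ with the following property. Let $H\ge K_0\ge c_2$ and $0<\theta\le H^{-c_2}$. There is a finite family of regular games, differing only in their kernels, with $m\le K_0^{c_2}$ and
$$K\le K_0,\qquad\Delta_{\min}\ge\theta H^{-c_2},\qquad R\le C/16,\qquad C\lesssim\theta^{-2}K_0^2\log^2K_0,$$
such that every $\delta$-correct algorithm has $\mathbb EN\gtrsim\theta^{-2}K_0^4$ on some game of the family. On that game,
$$\mathbb EN\gtrsim(C+R)\Big(\frac{K_0^2}{\log^2K_0}+\log\frac1\delta\Big).$$

This matches Theorem 2 up to logarithmic factors. Since $\theta$ can tend to zero while $m$ and $H$ stay fixed, no additive term of order $o(\Delta_{\min}^{-2})$ can absorb the factor $K_0^2/\log^2K_0$.

## 7 Related Literature

**TBSG.** Minimax rates with a generative model were obtained for MDPs by Azar et al. (2013), Agarwal et al. (2020) and Li et al. (2020), and up to constant factors by Zurek and Chen (2026). For TBSG they are due to Sidford et al. (2020) and Cui and Yang (2020). These rates have the same polynomial order for one player and for two.

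**Suboptimality Gap.** Zanette et al. (2019) and Al Marjani and Proutiere (2021) give algorithms for discounted MDPs whose cost depends on individual gaps and variances. Their guarantees are stated through explicit functionals of the MDP, rather than through $T^*$ itself. Kone and Jamieson (2026) study exact policy identification in the regime of small $\delta$. Kaufmann and Koolen (2017) consider game trees, where only the move at the root is required. We are not aware of an earlier bound, upper or lower, on how closely the characteristic time of a discounted TBSG can be approached at fixed confidence.

**Finding and Verifying.** In multi-armed bandits, the characteristic time is attained as $\delta\to0$ (Garivier and Kaufmann, 2016). Simchowitz et al. (2017) and Chen et al. (2017) show that moderate confidence can cost more. The closest algorithm to ours is that of Katz-Samuels et al. (2020), which also designs measurements from estimated gaps. It treats a single maximizer, for whom the loss of a decision is linear in the reward. Lemma 7 replaces that linearity when there are two players. In query complexity, Ambainis et al. (2016) proved a nearly quadratic gap between unambiguous certificates and randomized search. Section 6.1 gives a promise version with the two extra properties needed here: the circuit of Lemma 9 and hardness under noisy sampling.

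## 8 Conclusion

Up to logarithmic factors and the term $R$, the worst-case price of adapting to an unknown TBSG is the square of its number of turns. An opponent therefore has a polynomial statistical cost that minimax rates do not show. We have not optimized $R$, which can dominate in games with very small variances, and we make no claim about running time. Our hard games use cycles, and we leave the price of adaptation in acyclic games open.

## Appendix A: Technical Lemmas

We use three standard concentration bounds.

- **(H) Hoeffding.** For fixed $u$, an empirical kernel with $n$ samples per pair satisfies $\mathbb E\|(\widehat P-P)u\|\le\|u\|\sqrt{2L/n}$.
- **(B) Bernstein.** The average of $n'$ i.i.d. variables in $[0,H]$ with standard deviation $v$ is within $v\sqrt{2L/n'}+HL/n'$ of its mean, except with probability $2e^{-L}$.
- **(S) Maurer and Pontil (2009, Theorem 10).** Their sample standard deviation is within $H\sqrt{2L/(n'-1)}$ of $v$, except with probability $2e^{-L}$.

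A union bound over the pairs gives failure probability $2me^{-L}=1/(4n)$.

**Proof of Lemma 1.** Let $(n_f)$ be feasible for $T^*$. Put $n_0=H^3/\Delta_{\min}$ and $n'_f=8(n_f+n_0)$. For the first claim it suffices to show that $(n'_f)$ is feasible for $C$.

Suppose instead that $v^2:=\sum_f(w^e_f\sigma_f)^2/n'_f>\Delta_e^2$ for some $e\notin\pi^*$. Define
$$t_f=\frac{2\tau_e\Delta_ew^e_f}{n'_fv^2},\qquad P'_f(s')=P_f(s')\big(1+t_f\gamma(V^*(s')-P_fV^*)\big).$$
Since $|t_f|\le4H/(8n_0\Delta_e)\le1/(2H^2)$, this is a kernel. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we have $\mathrm{KL}(P_f\|P'_f)\le t_f^2\sigma_f^2$. Also
$$\sum_fn'_ft_f^2\sigma_f^2=4\Delta_e^2/v^2<4.$$
Hence $\sum_fn_f\mathrm{KL}(P_f\|P'_f)<1/2$, and $|t_f|\sigma_f\le(2n_0)^{-1/2}$ for every $f$.

It remains to show that $\pi^*$ is not an equilibrium under $P'$. Put $x=\gamma(P'-P)V^*$, so that $x_f=t_f\sigma_f^2$. Let $u=V^{\pi^*}[x]$ and $a=A^{\pi^*}x$. Then $a_e=2\tau_e\Delta_e$. Using $\sigma_f\le H/2$ and Cauchy–Schwarz,
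$$\|u\|\le\frac{H^2}{2\sqrt{2n_0}},\qquad\|(P'-P)u\|\le\frac{\|u\|}{\sqrt{2n_0}}\le\frac{H^2}{4n_0}.$$
With primes referring to $P'$, we have the identity
$$r=D'(V^*+u)+(a-\tau\Delta)+\gamma(P'-P)u.$$
The middle term vanishes on $\pi^*$, so (1) gives
$$\tau_e(A'^{\pi^*}r)_e\ge2\Delta_e-\Delta_e-\frac{H^3}{2n_0}>0.$$
Thus $e$ is a profitable deviation under $P'$. This contradicts the feasibility of $(n_f)$.

For the second claim we use the total variance argument of Azar et al. (2013). On $\pi^*$,
$$\sigma^2=\gamma^2P(V^*)^2-(V^*-r)^2\le2H-D\big((V^*)^2\big).$$
So $V^{\pi^*}[\sigma^2]\le2H^2$, and $V^{\pi^*}[\sigma]\le\sqrt{2H^3}$ by Cauchy–Schwarz. It follows that
$$B_e:=\sum_f|w^e_f|\sigma_f\le H/2+2\sqrt{2H^3}.$$
Every positive vector with $n_f\ge\sum_{e\notin\pi^*}|w_f^e|\sigma_fB_e/\Delta_e^2$ is feasible. Therefore $C\le\sum_{e\notin\pi^*}B_e^2/\Delta_e^2$, and $B_e^2\le12H^3$. ∎

**Proof of Lemma 2.** Let $P^{(1)}$ be the kernel of the first batch. Its Bellman operator is a $\gamma$-contraction, so $\|\bar V-V^*\|\le H\|(P^{(1)}-P)V^*\|$. Now apply (H). Replacing $\bar V$ by $V^*$ changes each sample standard deviation by at most $\sqrt2\|\bar V-V^*\|$. Together with (S), this proves the first claim.

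Let $u=\max_\pi V^\pi[\gamma\kappa]$, and put $f_e(s')=\mathbf 1\{\tau(s')\ne\tau_e\}+u(s')\in[0,K]$. The Bellman inequality reads $\gamma P_ef_e\le u(s)$ for $e=(s,a)$. By Hoeffding's inequality, with probability at least $1-1/(4n)$, every $e$ satisfies
$$|(\widehat P_e-P_e)f_e|\le K\sqrt{L/(2n)}\le K/H.$$
Then $\gamma\widehat\kappa\le\widehat Du+K/H$, so $\widehat V^\pi[\gamma\widehat\kappa]\le u+K\le2K-1$ for every $\pi$. ∎

**Proof of Lemma 3.** Parts 1 and 2 follow from (1) and the formula
$$\Phi_g(\xi)=\max_{s,\pi,\pi'}\big(\widehat V^\pi[\xi]-\widehat V^{\pi'}[\xi]-\widehat V^\pi[g]-\widehat V^{\pi'}[g]\big)(s). \tag{5}$$
For nonnegativity, take $\pi=\pi'$ with $g$ vanishing on it.

For part 3, the Bellman inequalities of the two MDPs are $\xi-g\le\widehat Dh^+$ and $\xi+g\ge\widehat Dh^-$. Suppose $h^-\le u\le h^+$, and put $\varphi_+=h^+-u$ and $\varphi_-=u-h^-$. Then
$$\pm(\xi-\widehat Du)\le g+\widehat D\varphi_\pm,\qquad0\le\varphi_\pm\le\Phi_g(\xi). \tag{6}$$
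In particular, $|\xi-\widehat Du|\le g+\Phi_g(\xi)$. If $g$ vanishes on $\pi$, we may take $u=\widehat V^\pi[\xi]$. ∎

## Appendix B: The Cost of Verification

**Proof of Lemma 4.** Write $\widetilde r-r^\circ=y+z$, where
$$y=\gamma(\widetilde P-P)\bar V,\qquad z=\gamma(P-\widehat P)(\bar V-V^*).$$
The two pilot batches are independent, so (H) and Lemma 2 give $\mathbb E\|z\|\lesssim H^2L/n$.

Condition on the past. The coordinates of $y$ are independent and centered. If $y^\dagger$ is an independent copy, convexity gives
$$\mathbb E\Phi_g(y)\le\mathbb E\Phi_g(y-y^\dagger)=\mathbb E\Phi_g(\omega(y-y^\dagger))\le\mathbb E\Phi_g(2\omega y).$$
Let $y'$ be $y$ with coordinate $e$ clipped to $\pm\widehat\sigma_e\sqrt{2L/N_e}$. The map $b\mapsto\mathbb E_\omega\Phi_g(\omega b)$ is convex and even in each coordinate, so it is nondecreasing in each $|b_e|$. Hence
$$\mathbb E\Phi_g(2\omega y)\le\Psi_g(\mathbf N)+4H\,\mathbb E\|y-y'\|.$$
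Let $\bar\sigma_e$ be the standard deviation of $\gamma\bar V$ under $P_e$. By (B), $N_e\ge n$ and $\|y\|\le H$,
$$\mathbb E\|y-y'\|\le\|\bar\sigma-\widehat\sigma\|\sqrt{2L/n}+2HL/n.$$
We may therefore take
$$Z=2H\|z\|+4H\|\bar\sigma-\widehat\sigma\|\sqrt{2L/n}+8H^2L/n.$$
Since $\|\bar\sigma-\sigma\|\le\|\bar V-V^*\|$, Lemma 2 gives $\mathbb EZ\lesssim\eta$. ∎

**Proof of Lemma 5.** Take $(n^*_e)$ feasible for $C$ with sum at most $C+1$. Put $N^*_e=n+\lfloor16L^2n_e^*/\lambda^2\rfloor$, which is an allocation. Let
$$y_e=\omega_e\sigma_e\sqrt{8L/N_e^*},\qquad u=V^{\pi^*}[y],\qquad a=A^{\pi^*}y.$$
These are defined from the true game, so they are independent of the pilot. We have $\|y\|\le H\sqrt{2L/n}$ and
$$y=\widehat Du+a+\gamma(\widehat P-P)u.$$
Lemma 3 gives
$$\mathbb E\Psi_{\lambda\Delta}(\mathbf N^*)\le\mathbb E\Phi_{\lambda\Delta}(a)+2H\,\mathbb E\|(\widehat P-P)u\|+2H\sqrt{8L/n}\ \mathbb E\|\widehat\sigma-\sigma\|.$$
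The last two terms are $O(\eta)$ by (H) and Lemma 2.

The vector $a$ vanishes on $\pi^*$. For $e\notin\pi^*$, $a_e$ is a sum of random signs whose squared coefficients total at most $\lambda^2\Delta_e^2/(2L)$. By Hoeffding's inequality, $|a|\le\lambda\Delta$ with probability at least $1-1/(4n)$, and then $\Phi_{\lambda\Delta}(a)=0$. In all cases $\Phi_{\lambda\Delta}(a)\le2H\|a\|\le4H^3\sqrt{2L/n}$. So the first term is also $O(\eta)$. ∎

**Proof of Lemma 6.** We have $Z\le10c_0\eta$ with probability at least $0.9$. By Lemma 4 and a second use of Markov's inequality, $\Phi_{g/8}(\widetilde r-r^\circ)\le\beta$ with probability at least $0.8$. On this event, Lemma 3 gives
$$|\widehat A^\pi\widetilde r-\widehat A^\pi r^\circ|\le g/8+\beta. \tag{7}$$
Acceptance then implies $-\tau_e(\widehat A^\pi r^\circ)_e>0$ for all $e\notin\pi$. So $\pi$ is an equilibrium of the surrogate, and hence of $\mathcal G$.

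Under the hypotheses of the second claim, $\pi=\pi^*$ and $\eta=LR\Delta_{\min}/(mn)\le\Delta_{\min}/c_1$. Take $\mathbf N^*$ from Lemma 5 with $\lambda=1/32$. With probability at least $0.9$,
$$\Psi_{g/8}(\mathbf N)\le\Psi_{\Delta/32}(\mathbf N^*)\le10c_0\eta.$$
Then $\beta\le200c_0\eta\le\Delta_{\min}/8$, so $g_e/8+\beta\le3\Delta_e/8$ for $e\notin\pi^*$. Since $-\tau\widehat A^{\pi^*}r^\circ=\Delta$, inequality (7) implies acceptance. ∎

**Proof of Theorem 1.** Run Algorithm 1 with Find replaced by the fixed guess $g=\Delta(\mathcal G)$. By Lemma 6 and Hoeffding's inequality, stage $j$ outputs a non-equilibrium with probability at most $e^{-0.08t_j}\le\delta/(20j^2)$. This holds for every kernel and every guess, so the algorithm is $\delta$-correct.

Stage $j$ uses $O(m2^j)$ samples. Put $Y=C+R$, and note that $Y\le R^{O(1)}$ by Lemma 1. The size condition of Lemma 6 holds at all stages with
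$$m2^j\ge cY\log^3(2Y)\log(1/\delta),$$
for a large enough absolute constant $c$. On $\mathcal G$, each such stage stops with probability at least $3/4$. The cost bounds double from stage to stage, so the expected total is $\widetilde O(Y\log(1/\delta))$.

Taking $\delta=1/10$ in (2) gives the upper bound on $T^*$. Lemma 1 gives the lower bound. ∎

## Appendix C: Upper Bound for Finding the Equilibrium

**Proof of Lemma 7.** Let $V^*+u$ be the value of the game $(\widehat P,r^\circ+\xi)$, and let $(\mu,\nu)$ be one of its equilibria. Let $h^\pm$ be the functions that define $\Phi_{\Delta/2}(\xi)$.

On the pair $(\mu,\nu^*)$ we have $\tau\Delta=\Delta$. Since $\mu$ guarantees the value against every reply,
$$V^*+u\le\widehat V^{\mu,\nu^*}[r^\circ+\xi]=V^*+\widehat V^{\mu,\nu^*}[\xi-\Delta]\le V^*+h^+.$$
The pair $(\mu^*,\nu)$ gives $u\ge h^-$ in the same way. So (6) applies, with gap vector $\Delta/2$.

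Subtracting the equations that define $\Delta$ and $g$ gives $\tau(\Delta-g)=\xi-\widehat Du$. Therefore, for either sign $\iota\in\{\pm1\}$,
$$\iota(\Delta-g)_e\le\Delta_e/2+(\widehat D\varphi_{\iota\tau_e})_e,\qquad0\le\varphi_\pm\le\varepsilon.$$
This proves the first part of (3).

Now define $\varphi(s)=\varphi_{\iota\tau(s)}(s)$. The functions $\varphi$ and $\varphi_{\iota\tau_e}$ agree at states with the same owner as $e$, and differ by at most $\varepsilon$ elsewhere. Hence
$$\iota(\Delta-g)\le\Delta/2+\widehat D\varphi+\varepsilon\gamma\widehat\kappa.$$
Apply $\widehat V^\pi$. The last two terms contribute at most $\varepsilon+\varepsilon(\widehat K-1)$, which proves the second part of (3).

It follows that, for $\lambda\le1/3$,
$$\widehat V^\pi[\lambda\Delta/2]-\lambda\widehat K\varepsilon\le\widehat V^\pi[\lambda g]\le\widehat V^\pi[\Delta/2]+\lambda\widehat K\varepsilon.$$
Substituting into (5) gives (4). ∎

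**Proof of Lemma 8.** The size condition gives $\eta\le\Delta_{\min}/c_1$ and $n\ge c_1H^2L$. Since $K^2\le R$, Lemma 5 applies with parameter $1/(32K)$ and provides an allocation $\mathbf N^*$.

Put $\widetilde r_0=r$ and $\varepsilon_i=\Phi_{\Delta/2}(\widetilde r_i-r^\circ)$. Since $\|r-r^\circ\|\le H$, we have $\varepsilon_0\le2H^2$. Let $\mathbf N_i$ be the allocation in round $i$. The event $\mathcal E=\{\widehat K\le2K\}$ depends only on the pilot, and on it
$$\begin{aligned}\mathbb E[\varepsilon_i\mid\text{past}]&\le\Psi_{\lambda g_{i-1}}(\mathbf N_i)+Z+\varepsilon_{i-1}/4\\&\le\Psi_{\lambda g_{i-1}}(\mathbf N^*)+Z+\varepsilon_{i-1}/4\\&\le\Psi_{\Delta/(32K)}(\mathbf N^*)+Z+\varepsilon_{i-1}/2.\end{aligned}$$
The first line uses the left side of (4) and Lemma 4. The second uses the choice of $\mathbf N_i$. The third uses the right side of (4) and $\lambda/2\ge1/(32K)$.

Iterating gives
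$$\mathbb E[\varepsilon_J\mathbf 1_{\mathcal E}]\le2H^2/n+4c_0\eta\le(2+4c_0)\eta.$$
By Markov's inequality and Lemma 2, $\varepsilon_J\le\Delta_{\min}/8$ with probability at least $0.9$. Then (3) gives $3\Delta_e/8\le(g_J)_e\le13\Delta_e/8$ for $e\notin\pi^*$. The vector $g_J$ vanishes on some strategy pair, and this pair can only be $\pi^*$. ∎

**Proof of Theorem 2.** The correctness argument of Theorem 1 applies to arbitrary guesses. In stage $j$, Find makes at most $j$ measurements, so the stage still uses $O(m2^j)$ samples.

Put $X=K^2C+R\le R^{O(1)}$. The condition of Lemma 8 holds whenever $m2^j\ge cX\log^3(2X)$, for a large enough absolute constant $c$. Once the size condition of Lemma 6 also holds, each stage stops with probability at least $0.9\cdot0.95>3/4$. Summing the geometric series gives the first bound. The second follows from Lemma 1. ∎

## Appendix D: Lower Bound

**Proof of Lemma 9.** We first build a Boolean circuit. It decodes the table bits from their blocks. It then computes the message $\mathrm{msg}_j$ of each column $j$, and the bit $\mathrm{clean}_j$ stating that column $j$ has no mark.

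For a variable that encodes a share bit in column $j$, the output is $\mathrm{clean}_j$. For a variable that encodes the mark bit at $\alpha$ in column $j$, the output is
$$\mathrm{clean}_j\ \vee\ \bigvee_{j'}\big(\mathrm{clean}_{j'}\wedge[\mathrm{msg}_{j'}(j)=\alpha]\big).$$
On a planted string these outputs are the indicators of $U(x)$. Messages are $\mathbb F_2$-linear in the shares, so the circuit has polynomial size and depth $O(\log k)$.

Represent true and false by $1$ and $-1$. By De Morgan's laws, compute each gate and its negation using only min and max. Call an input *settled* if its variable is in $U(x)$. Call a gate settled if its settled inputs alone determine its value. By induction, a settled gate and its negation take their true values when the remaining literals are arbitrary in $[-1,1]$.

Everything computed from column $i$ is settled. For $j'\ne i$, the marked bit settles $\mathrm{clean}_{j'}$ to false, and with it every conjunction containing $\mathrm{clean}_{j'}$. So all outputs are settled. ∎

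**Proof of Lemma 10.** *Exact queries.* First consider an algorithm that reads at most $Q$ bits of the table exactly. We may assume that it is deterministic and never repeats a query.

In the *null* distribution, $z$ is uniform, every column $j$ has its single mark at $z_j$, and all shares are independent and uniform. Say that column $j$ is *opened* if the algorithm reads its mark bit at $z_j$, or reads bits from more than $k$ of its shares.

In a uniform column, any $k$ shares and the message are jointly uniform, since they are $2k$ distinct evaluations of the polynomial. So, for fixed $(i,z)$, each transcript that does not open column $i$ has the same probability under the null and planted distributions. Averaging over $(i,z)$, the success probability is at most
$$\frac{1+\mathbb E_{\rm null}[\text{number of opened columns}]}{k}.$$

At most $Q/k$ columns are opened through shares. At most $Q/(2k)$ columns receive more than $2k$ mark queries. Each of the first $2k$ mark queries in a column finds the mark with conditional probability at most $1/(2k)$. So the expected number of opened columns is at most $2Q/k$, and the success probability is at most $1/k+2Q/k^2$.

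*Noisy samples.* Put $n_1=\lfloor1/(8\vartheta^2)\rfloor\ge1/(16\vartheta^2)$. Let $\mathsf P_\pm$ be the laws of $n_1$ samples of a coordinate with value $\pm1$. Their divergence is at most $3n_1\vartheta^2$, so their total variation distance is at most $1/2$ by Pinsker's inequality.

For a block with product $p$, consider the array of the first $n_1$ samples of each of its coordinates. Its law is
$$\Big(\frac{\mathsf P_++\mathsf P_-}2\Big)^{\otimes q}+p\Big(\frac{\mathsf P_+-\mathsf P_-}2\Big)^{\otimes q}.$$
The second term has $\ell_1$ norm at most $2^{-q}$.

We simulate the noisy algorithm with exact queries. Draw every array from the first term, without looking at the table. When the algorithm first asks for a sample beyond the array of some block, query that table bit. Then draw the block from its conditional law given the bit and the array, and use it for all further samples.

This changes the law of the experiment by at most $M_02^{-q}\le0.01$ in total variation. It turns $k^2/(160\vartheta^2)$ samples into at most $k^2/10$ queries. The success probability is therefore at most $1/64+0.2+0.01<0.3$. ∎

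**Proof of Lemma 11.** *A solution of the undiscounted system.* Provisionally set $(W(o_v),W(\bar o_v))=(10,-10)$ for $v\in U(x)$, and $(-10,10)$ otherwise.

- If $v\in U(x)$, the exit at $s_t$ is worth $12x_\chi t/\ell-14(-1)^t$. The values $W(s_t)=12x_\chi$, for $0\le t\le\ell$, solve the chain equations, and continuing is better by at least $2$. The clamp gives $W(s_{-2})=10x_\chi$.

- If $v\notin U(x)$, the exit at $s_t$ is worth $12x_\chi t/\ell+2(-1)^t$. These exit values solve the chain equations, and exiting is better by at least $\min\{4-12/\ell,2\}=2$. The clamp gives $W(s_{-2})=2$.

Both clamp decisions have margin at least $2$ in either case. Now evaluate the circuit on the values $W(s_{-2})$. By Lemma 9, scaled by $10$, the outputs equal the provisional values. So $W$ solves all the equations.

*The discounted game.* Every transition lowers the height, except the feedback transitions of weight $4/5$. Since $\gamma^\Lambda\ge1-\Lambda/H\ge10/11$, a feedback transition has probability at most $0.88$. The coin transition of an exit has probability at most $0.1$. Thus $P$ is a kernel, and the rewards lie in $[0,1]$.

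For $\zeta=0$, substitution into the Bellman equation shows that
$$V^*(s)=H/2+\theta\gamma^{h(s)}W(s),\qquad V^*(\bot)=H/2.$$
The chain and clamp gaps are at least $2\theta\gamma^\Lambda\ge1.8\theta$. Adding $\zeta$ raises every optimal value and action value by an amount in $[0,\theta/2]$. So these decisions are unchanged, and their gaps remain at least $\theta$.

*Turns.* Under any strategy pair, cut the play before absorption at its feedback transitions. Each piece has at most $\Lambda$ steps and at most one exit, so it ends in feedback with probability at most $0.88$. The expected absorption time is therefore at most $9\Lambda$, and $K\le1+9\Lambda\le11\Lambda$.

*Ties.* We use the isolation argument of Mulmuley et al. (1987). Draw the coordinates of $\zeta$ independently and uniformly from $[0,\theta/(2H)]$, and put $a_0=\theta/(400mH)$. If the game is not regular or has $\Delta_{\min}<a_0$, then some equilibrium avoids a pair $e$ with $\Delta_e<a_0$.

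In that case $V^*$ equals the value of the game with $e$ deleted, which does not depend on $\zeta_e$. Given the other coordinates, $\zeta_e$ must therefore lie in a fixed interval of length $2a_0$. The total probability is at most $4mHa_0/\theta=0.01$. Averaging over $x$ gives the required fixed $\zeta$. ∎

**Proof of Lemma 12.** Fix a literal $\chi$ with variable $v$, and let $f$ be the state-action pair of its coin. Then $V^{\pi^*}[\mathbf 1_f](s)=\gamma^{h(s)-2}\psi(s)$, where $\psi(b_\chi)=1$ and, on the chain of $\chi$,
$$\psi(s_t)=\begin{cases}1/10,&v\in U(x),\\ t/(10\ell),&v\notin U(x),\end{cases}\qquad0\le t\le\ell.$$
In addition, $\psi(s_{-1})=1/10$ if $v\in U(x)$ and $x_\chi=-1$. Everywhere else, including $\bot$, the value is zero.

To verify this, substitute into the policy evaluation equations. If $v\in U(x)$, one of the two clamp states selects its constant. If $v\notin U(x)$, then $\psi(s_0)=0$. In both cases $\psi(s_{-2})=0$, so the equations at the gates hold whichever actions they select.

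It follows that $w_f^e$ is nonzero only for pairs $e$ at the chain and clamp of $\chi$. For those outside $\pi^*$, we have $\Delta_e\ge\theta$ and $|w_f^e|\le1$. If $v\notin U(x)$, then moreover $|w_f^e|\le1/\ell$.

For a coin pair, $1/10\le\sigma_f\le1$. For every other pair, all successors have values within $121\theta$ of $H/2$, so $\sigma_f\le121\theta$. Choose
$$n_f=\begin{cases}2/\theta^2,&f\text{ is a coin with }v\in U(x),\\2/(\ell\theta)^2,&f\text{ is any other coin},\\2(242H\theta/\Delta_{\min})^2,&\text{otherwise}.\end{cases}$$
In the constraint for $e$, at most one coin contributes, and it contributes at most $\Delta_e^2/2$. The other pairs together contribute at most $\Delta_{\min}^2/2$, since $\|w^e\|_1\le2H$. Therefore
$$C\le\frac{4\big(|U(x)|+M/\ell^2\big)}{\theta^2}+O(m^3H^4),$$
which is the claimed upper bound.

For the lower bound, take a literal with $v\in U(x)$ and $e=(s_0,\text{exit})$. Then $\Delta_e\le27\theta$, and the coin $f$ has $|w^e_f|\ge1/11$. This constraint alone forces $n_f\gtrsim\theta^{-2}$. ∎

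**Proof of Theorem 3.** Choose a power of two $k$ of order $K_0^2$ with $11\Lambda\le K_0$, and take the family $\mathcal F$. Then $m=K_0^{O(1)}$ and $R\le400m^2H^4/\theta$. For $c_2$ large enough, Lemmas 11 and 12 give all the stated properties of the games.

Suppose a $\delta$-correct algorithm has $\mathbb EN\le k^2/(1600\vartheta^2)$ on every game in $\mathcal F$. Stop it before it exceeds $k^2/(160\vartheta^2)$ samples. By Markov's inequality, it still outputs the equilibrium with probability at least $0.8$ on each of these games. By Lemma 11, the equilibrium reveals $U(x)$, and hence $i$.

A sample from a coin is, up to a known sign, a noisy sample of one coordinate of $x$. All other samples can be generated without knowing $x$. We have thus solved the problem of Lemma 10 with probability at least $0.8\cdot0.99$, a contradiction. So some game in $\mathcal F$ has
$$\mathbb EN\gtrsim\theta^{-2}K_0^4\gtrsim\frac{(C+R)K_0^2}{\log^2K_0}.$$

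On the same game, Lemma 1 and $R\le C/16$ give $T^*\ge C/16$. By (2), we also have $\mathbb EN\gtrsim(C+R)\log(1/\delta)$. Averaging the two bounds completes the proof. ∎
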